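\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Uniqueness Criterion for Projections onto the Dual Unit Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be a norm on the Euclidean plane whose unit ball is a polygon, and let $\rho^*$ be its Legendre transform. Awi and Gupta showed that the problem
\[
\inf\{\rho(x_0-x)+\rho^*(x): x\in\R^2\}
\]
has a unique minimizer for every $x_0$ exactly when no vertex of the polygon is orthogonal to an edge. We will prove this in two paragraphs, using neither a separation theorem nor the duality between the faces of a polygon and those of its polar. The argument extends to all planar norms. We will also show that both implications fail in dimension three, which disproves a conjecture of the same authors.
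\end{abstract}

\section{Introduction}
Variational models built on the total variation $J$ are widely used to separate the geometry of an image $f$ from its texture $v$. The work of Rudin, Osher and Fatemi \cite{rof} and of Meyer \cite{meyer} led Aujol et al.\ \cite{auj} to a model whose limiting form, after normalization, is the problem:
\[
\inf\{J(f-v)+J^*(v): v\in L^2(\Omega)\}.
\]
To understand when such a decomposition is unique, Awi and Gupta \cite{ag} replaced $J$ by a norm $\rho$ on a Euclidean space $E$ and studied the problem:
\begin{equation}\label{eq:p}
\inf\{\rho(x_0-x)+\rho^*(x): x\in E\}.
\end{equation}
Their main theorem \cite[Theorem 4.8]{ag} concerns the case where $E$ is a plane and the unit ball of $\rho$ is a polygon. It states that Problem \eqref{eq:p} has a unique minimizer for all $x_0$ if and only if no vertex of the polygon is orthogonal to one of its edges.

The proof in \cite{ag}, which is the only one we know of, has two stages. The first uses separation of convex sets to characterize nonuniqueness for the projection onto an arbitrary compact convex set \cite[Proposition 4.5]{ag}. The second translates this characterization through the correspondence between the vertices of the unit ball and the facets of its polar.

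We will give a direct proof (see Theorem \ref{thm:main}) that avoids both stages. Problem \eqref{eq:p} has one linear constraint for each vertex. If there are two minimizers, some constraint is active at their midpoint, and this constraint is the vertex we are looking for. Conversely, if a vertex is orthogonal to an edge, then the normal vectors of the two edges meeting at that vertex are themselves two minimizers, for an explicit $x_0$.

Several ingredients are borrowed. The choice of $x_0$ and the use of a linear functional to certify minimality come from the proof of \cite[Proposition 4.5]{ag}. Such a certificate is the easy half of the classical dual characterization of best approximations (see \cite{dm}). Looking for an active constraint at an average of minimizers is a standard device in polyhedral geometry; it is used for Fr\'echet means in \cite[Corollary 3.4]{tmm}. For the role of parallel boundary segments in other uniqueness questions, we refer to \cite{rc}.

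It is conjectured in \cite{ag} that the theorem extends to higher dimensions. We will see in Propositions \ref{pro:unique} and \ref{pro:nonunique} that, in dimension three, the criterion is neither necessary nor sufficient for uniqueness. The proof of Theorem \ref{thm:main} does not depend on these examples.

\section{Definitions and Notations}\label{sec:def}
The following conventions will be in force throughout.
\begin{enumerate}[(i)]
\item The space $E$ is Euclidean, $\rho$ is a norm on $E$, and $B=\{z:\rho(z)\le1\}$. The segment joining $p$ and $q$ is written $[p,q]$.
\item The Legendre transform of $\rho$ is $\rho^*(x)=\sup\{x\cdot z-\rho(z):z\in E\}$.
\item The dual unit ball is the compact convex set
\[
D=\{x: x\cdot z\le\rho(z)\text{ for all }z\in E\}=\{x: v\cdot x\le 1\text{ for all }v\in B\}.
\]
\item When $B$ is the convex hull of finitely many points, $V$ denotes its set of vertices (extreme points). By linearity,
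\begin{equation}\label{eq:D}
D=\{x: v\cdot x\le1\text{ for all }v\in V\}.
\end{equation}
Following \cite{ag}, we then set
\[
W=\{(v,p,q)\in V\times V\times V:\ p\ne q,\ [p,q]\subset\partial B,\ v\cdot(p-q)=0\}.
\]
\item When $B$ is a polygon in the plane, the segments $[p,q]$ occurring in (iv) are edges. The line containing an edge misses the origin, so it has the form $\{z:n\cdot z=1\}$. We call $n$ the \emph{normal} of the edge. Since $B$ lies on the same side of this line as the origin, $n\in D$. Distinct edges lie on distinct lines, so they have distinct normals.
\end{enumerate}

\section{The Projection Problem onto the Dual Unit Ball}
If $x\in D$, then $\rho^*(x)=0$, the supremum being attained at $z=0$. If $x\notin D$, then $x\cdot z-\rho(z)>0$ for some $z$, and scaling $z$ gives $\rho^*(x)=\infty$. Hence Problem \eqref{eq:p} is the problem:
\[
\inf\{\rho(x_0-x):x\in D\}.
\]
Its set of minimizers is nonempty and convex, because $D$ is compact and convex and $\rho$ is continuous and convex. We begin with two examples showing that $W$ does not govern uniqueness outside the plane.

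\subsection{A Case where the Minimizer is Unique although $W$ is Nonempty}
\begin{pro}\label{pro:unique}
Let $\rho$ be the $l^1$-norm on $\R^N$, where $N\ge3$. Then $W$ is nonempty, and Problem \eqref{eq:p} has a unique minimizer for every $x_0$.
\end{pro}
\begin{proof}
The first three coordinate vectors satisfy $(e_1,e_2,e_3)\in W$. As observed in \cite[Lemma 4.2]{ag}, we have $D=[-1,1]^N$, so the problem splits into $N$ projections of a real number onto $[-1,1]$. Each has a unique solution.
\end{proof}

In particular, \cite[Lemma 4.6]{ag}, which asserts in every dimension that uniqueness forces $W$ to be empty, does not hold for $N\ge3$.

\subsection{A Case where the Minimizer is not Unique although $W$ is Empty}
\begin{pro}\label{pro:nonunique}
Let $B\subset\R^3$ be the octahedron with vertices $\pm v_1,\pm v_2,\pm v_3$, where
\[
v_1=(1,0,1),\qquad v_2=(-2,0,1),\qquad v_3=(-1,2,1).
\]
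Then $W$ is empty, and Problem \eqref{eq:p} has more than one minimizer for $x_0=(-1,0,2)$.
\end{pro}
\begin{proof}
A segment in $\partial B$ cannot join opposite vertices. An element of $W$ would therefore give $|v_k\cdot v_i|=|v_k\cdot v_j|$ for some $k$ and some $i\ne j$. But in each row of
\[
(v_k\cdot v_i)_{k,i}=\begin{pmatrix}2&-1&0\\-1&5&3\\0&3&6\end{pmatrix}
\]
the absolute values are distinct, so $W$ is empty.

By \eqref{eq:D}, the points $x=(0,0,1)$ and $y=(0,-1,1)$ lie in $D$. Both are at distance at most $1$ from $x_0$, since
\[
x_0-x=\tfrac13v_1+\tfrac23v_2\in B,\qquad x_0-y=\tfrac16v_1+\tfrac13v_2+\tfrac12v_3\in B.
\]
The point $x=\frac23v_1+\frac13v_2$ lies in $B$ as well as in $D$. Thus every $z\in D$ satisfies
\[
\rho(x_0-z)\ge x\cdot(x_0-z)=2-x\cdot z\ge1,
\]
and $x$ and $y$ are minimizers.
\end{proof}

\subsection{Characterization for the Uniqueness of Minimizers}
We now prove the theorem of Awi and Gupta.

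\begin{thm}\label{thm:main}
Suppose that $E$ has dimension two and that $B$ is the convex hull of finitely many points. Then Problem \eqref{eq:p} has a unique minimizer for every $x_0\in E$ if and only if $W$ is empty.
\end{thm}

\begin{proof}
Suppose that some $x_0$ has two minimizers $x\ne y$. Let $m$ be their midpoint and $r$ the minimum value, which is positive since $x$ and $y$ cannot both equal $x_0$. Every point of $[x,y]$ is a minimizer, so the segment $r^{-1}(x_0-[x,y])$ lies in $\partial B$, and hence in an edge $[p,q]$. Thus $p-q$ is parallel to $x-y$. Next, $v\cdot m=1$ for some $v\in V$. Otherwise the finitely many inequalities in \eqref{eq:D} would all be strict at $m$, and a small step from $m$ towards $x_0$ would stay in $D$ and shorten the distance to $x_0$. The numbers $v\cdot x$ and $v\cdot y$ are at most $1$ and have average $1$, so they are equal. Hence $v\cdot(p-q)=0$, and $(v,p,q)\in W$.

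Conversely, let $(v,p,q)\in W$ and let $n$ be the normal of $[p,q]$. Both $n$ and $v$ are orthogonal to $p-q$. Replacing $v$ by the vertex $-v$ if necessary, we may therefore write $n=cv$ with $c>0$. Let $x\ne y$ be the normals of the two edges meeting at $v$, so that $x,y\in D$ and $v\cdot x=v\cdot y=1$. Both $y-x$ and $p-q$ are orthogonal to $v$. Exchanging $x$ and $y$ if necessary, we may therefore write $y-x=r(p-q)$ with $r>0$. The point
\[
x_0=x+rp=y+rq
\]
is at distance $r$ from both $x$ and $y$. Since $n\in D$, every $z\in D$ satisfies
\[
\rho(x_0-z)\ \ge\ n\cdot(rp+x-z)\ =\ r+c\,(1-v\cdot z)\ \ge\ r .
\]
Hence $x$ and $y$ are two distinct minimizers.
\end{proof}

\begin{rmk}
The same argument treats any norm on the plane. Call a point of $\partial B$ a corner if two distinct supporting lines of $B$ pass through it. Then uniqueness fails for some $x_0$ if and only if a corner is orthogonal to a nondegenerate segment of $\partial B$.

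Indeed, in the first paragraph keep the segment $r^{-1}(x_0-[x,y])$ and let $v$ maximize $v\cdot m$ over $B$. The maximum is $1$, since $m$ is not interior to $D$. As before $v\cdot x=v\cdot y=1$, so the distinct lines $\{z:x\cdot z=1\}$ and $\{z:y\cdot z=1\}$ support $B$ at $v$. In the second paragraph, let $n$ be the normal of the supporting line containing the segment, and let $x,y$ be the normals of two supporting lines at $v$.
\end{rmk}

For completeness, we finish with the general characterization \cite[Proposition 4.5]{ag}, which was not needed above. Here the argument is that of \cite{ag}, in condensed form.

\begin{pro}
Let $E$ have any finite dimension, let $\rho$ be any norm on $E$, and let $K\subset E$ be nonempty, compact and convex. The following statements are equivalent:
\begin{enumerate}[(i)]
\item Some $x_0\in E$ has more than one nearest point in $K$ with respect to $\rho$.
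\item For some $a\ne0$, the function $z\mapsto a\cdot z$ has distinct minimizers $w_1,w_2$ over $K$ and maximizers $u_1,u_2\in\partial B$ over $B$ such that $w_1-w_2=r(u_1-u_2)$ for some $r\ne0$.
\end{enumerate}
\end{pro}
\begin{proof}
Let $w_1\ne w_2$ be nearest points to $x_0$, at distance $r>0$, and put $u_i=r^{-1}(w_i-x_0)\in\partial B$. Two disjoint nonempty convex subsets of $E$ lie in opposite closed halfspaces of some hyperplane \cite[Theorem 11.3]{roc}. Applying this to $K$ and the interior of $x_0+rB$ gives $a\neq0$ such that $a\cdot(x_0+ru)\le a\cdot w$ for all $u\in B$ and $w\in K$. Taking $u=u_i$ shows that $w_i$ is a minimizer, and taking $w=w_i$ shows that $u_i$ is a maximizer. This proves (ii).

Assume (ii). Exchanging $u_1$ and $u_2$ if necessary, we have $r>0$. The point $x_0=w_1-ru_1=w_2-ru_2$ is at distance $r$ from $w_1$ and $w_2$. Multiply $a$ by a positive number so that $a\cdot u_1=1$. Then $a\in D$, and $\rho(w-x_0)\ge a\cdot(w-x_0)\ge a\cdot(w_1-x_0)=r$ for all $w\in K$. This proves (i).
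\end{proof}

\end{document}
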